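# BLOCK SIZE AND NONDEGENERACY IN MIXED SEMIDEFINITE–QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex functions are optimal value functions of mixed semidefinite–quadratic programs whose Newton system has a nonsingular Jacobian, and which cones such a program must use. Representations are required to hold near a given compact set of parameters, and the number of blocks is not restricted. We show that every convex semialgebraic function has such a representation along every compact set that lies in the interior of its domain and avoids a fixed set of lower dimension. Along these sets we determine the necessary block size. For $s\ge1$, semidefinite blocks of order at most $s+1$, with or without quadratic cones, suffice if and only if the curvature along each flat piece of the graph splits into positive definite affine pencils of order at most $s$. For the largest eigenvalue, on normalized matrices with a spectral gap, we find the resulting thresholds in closed form. Arbitrarily large blocks can be necessary there, although quadratic cones suffice if degeneracy is allowed. It also follows that every closed convex semialgebraic set with nonempty interior in $\mathbb R^n$ is locally second-order cone representable outside a set of dimension at most $n-2$.

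## 1. Mixed Semidefinite–Quadratic Programs and Their Value Functions

Our notation is adapted from [9]. Let $\mathcal K\subset\mathcal E$ be a finite product of semidefinite cones $\mathcal S^N_+$ and quadratic cones $\{(z_0,\bar z): z_0\ge\|\bar z\|\}$. The inner product of $\mathcal E$ is written $\bullet$. The product $X\circ Z$ is taken blockwise. It is $(XZ+ZX)/2$ on a semidefinite block and $\mathbf{Arw}(x)z=(x^Tz,\ x_0\bar z+z_0\bar x)$ on a quadratic block.

Given $C\in\mathcal E$ and a surjective linear map $\mathcal A:\mathcal E\to\mathbb R^m$, consider the mixed semidefinite–quadratic program (SDQP)
$$v(b)=\inf\{C\bullet X:\ \mathcal AX=b,\ X\in\mathcal K\}.\tag{1.1}$$
Its dual maximizes $b^Ty$ subject to $C-\mathcal A^*y\in\mathcal K$. The value function $v$ is convex. The Newton system is
$$\mathcal AX=b,\qquad \mathcal A^*y+Z=C,\qquad X\circ Z=0.\tag{1.2}$$
We call $b$ *regular* if (1.2) has a solution with $X,Z\in\mathcal K$ at which the Jacobian is nonsingular. This condition underlies the fast local convergence of the XZ+ZX method [2].

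Give a quadratic block rank 0 at the apex, rank 1 at other boundary points, and rank 2 in the interior. Let $\mathcal T_Z$ be the tangent space at $Z$ to the set of points of $\mathcal K$ with the same block ranks. Then
$$\mathcal T_Z^\perp=\{U: Z\circ U=0\}=\operatorname{span}(\mathcal K\cap Z^\perp).$$
The following theorem of Haeberly expresses regularity through the notions introduced in [1].

**Theorem 1.1** ([9, Theorem 3.1]). *At a solution of (1.2) with $X,Z\in\mathcal K$, the Jacobian is nonsingular if and only if the following three conditions hold:*

- *strict complementarity: $X+Z\in\operatorname{int}\mathcal K$, or equivalently $X\in\operatorname{ri}(\mathcal K\cap Z^\perp)$;*
- *primal nondegeneracy: $\mathcal T_X^\perp\cap\operatorname{range}\mathcal A^*=0$;*
- *dual nondegeneracy: $\mathcal T_Z^\perp\cap\ker\mathcal A=0$.*

The Slater condition assumed in [9] is not used in the proof of this equivalence.

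**Definition 1.2.** Let $f$ be a real function defined near a nonempty compact set $D\subset\mathbb R^k$. A *representation of $f$ along $D$* is a program (1.1) with an affine map $b:\mathbb R^k\to\mathbb R^m$ such that $f(x)=v(b(x))$, with the infimum attained, for all $x$ near $D$. It is *regular* if $b(x)$ is regular for every $x\in D$. It has *order at most $N$* if all its semidefinite blocks have order at most $N$. Quadratic blocks of any dimension are allowed.

There is an isomorphism from $\mathcal S^2_+$ to the three-dimensional quadratic cone that preserves $\circ$ and scales $\bullet$. So order at most 2 means that quadratic cones and half-lines suffice, with no effect on regularity.

**Remark 1.3.** It is observed in [9, Remark 1.1] that rewriting a quadratic cone as a semidefinite constraint can destroy nondegeneracy; see [14] for more on that embedding. Regularity thus depends on the model. We ask which functions have a regular model, and with which cones.

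The closest earlier work does not require regularity. Helton and Nie [10, 11] gave semidefinite representations of compact convex semialgebraic sets with smooth, positively curved boundary. Scheiderer showed that blocks of order 2 suffice for these sets [16], and that some convex semialgebraic sets have no representation at all [15]. Nie [13] proved that Lasserre's hierarchy converges finitely for generic data. Fawzi [6] and Averkov [3] proved lower bounds on the block size of global representations. Our existence result allows flat directions and produces a nonsingular Jacobian. Our lower bounds concern functions that do have representations of order 2 along $D$, so they are caused by regularity alone.

A *Nash* function or submanifold is one that is smooth and semialgebraic. We refer to [5] for the standard facts about them.

**Lemma 1.4.** *The set $R$ of regular right-hand sides is open and semialgebraic. On $R$ the optimal solution $(X,y,Z)$ is unique, is a Nash function of $b$, and has locally constant block ranks. Moreover $\nabla v=y$, and $\nabla^2v$ has locally constant rank. Each level set of $\nabla v$ in $R$ is convex, and on it $X$ is the restriction of a linear map $\mathbb R^m\to\mathcal T_Z^\perp$.*

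*Proof.* Every primal optimal point lies in $\mathcal K\cap Z^\perp\subset\mathcal T_Z^\perp$, and $\mathcal A$ is injective on this space. So $X$ is unique. In the same way, primal nondegeneracy makes $y$ unique.

The implicit function theorem gives a smooth solution of (1.2) for nearby $b$, and it still satisfies $X+Z\in\operatorname{int}\mathcal K$. From $X\circ Z=0$ we get $(X+Z)^2=(X-Z)^2$, hence $X+Z=|X-Z|$. Thus $X$ and $Z$ are the positive and negative parts of $X-Z$, and they lie in $\mathcal K$. This shows that $R$ is open. The set $R$ and the solution map are semialgebraic by the Tarski–Seidenberg theorem. In each block the two ranks are lower semicontinuous and have constant sum, so they are locally constant. Since $y$ is a subgradient of $v$, we have $\nabla v=y$.

For fixed $Z$, the space $\mathcal T_X$ is the same for all $X\in\operatorname{ri}(\mathcal K\cap Z^\perp)$. By Theorem 1.1, the level set of $y$ is therefore $\mathcal A(\operatorname{ri}(\mathcal K\cap Z^\perp))$. This set is convex, and on it $X$ is given by a left inverse of $\mathcal A|_{\mathcal T_Z^\perp}$. It also follows that $\mathcal A\mathcal T_Z^\perp\subset\ker\nabla^2v$. Conversely, $dy=0$ gives $dZ=0$ and $Z\circ dX=0$, so $db\in\mathcal A\mathcal T_Z^\perp$. Hence $\dim\ker\nabla^2v=\dim\mathcal T_Z^\perp$, which is locally constant. □

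Let $f:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be convex, and Nash on an open semialgebraic set $U$. For $x\in U$, let $\tau(x)$ be the tangent affine function
$$\tau(x)(x')=f(x)+\nabla f(x)^T(x'-x),$$
regarded as a point of $\mathbb R^{k+1}$. The maps $\tau$ and $\nabla f$ have the same level sets, and $\ker d\tau_x=\ker\nabla^2f(x)$. For $x,x'\in U$, convexity gives
$$\tau(x')(x)\le f(x),\quad\text{with equality if and only if }\tau(x')=\tau(x).\tag{1.3}$$

**Definition 1.5.** Let $U^r$ be the set of points of $U$ where $\nabla^2f$ has rank $r$. We call $f$ *developable on $U$* if every $U^r$ is open and every nonempty $M^r=\tau(U^r)$ is a Nash submanifold of dimension $r$.

The sets $M^r$ are then disjoint. Indeed, if $q=\tau(x)$ with $x\in U^r$, the convex set $\{f=q\}$ agrees near $x$ with $\tau^{-1}(q)$, so its dimension is $k-r$.

**Lemma 1.6.** *Let $f$ be convex.*

*(a) Suppose that $f$ is Nash on $U$, that $\nabla^2f$ has locally constant rank, and that the level sets of $\nabla f$ in $U$ are connected (as they are if $U$ is convex). Then every compact $D\subset U$ has a neighborhood on which $f$ is developable.*

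*(b) If $f$ is semialgebraic and $\Omega$ is the interior of its domain, then $f$ is developable on an open semialgebraic set $U\subset\Omega$ with $\dim(\Omega\setminus U)<k$.*

*Proof.* (a) Let $U'\supset D$ be a finite union of open balls with closure in $U$, and let $q\in\tau(U'\cap U^r)$. By the constant rank theorem, small neighborhoods of a point of $\tau^{-1}(q)$ have as image a well-defined germ at $q$ of an $r$-dimensional submanifold. This germ is locally constant along $\tau^{-1}(q)$, hence constant. Cover $\tau^{-1}(q)\cap\overline{U'}$ by finitely many such neighborhoods. The rest of $\overline{U'}$ has a compact image that misses $q$. So $\tau(U'\cap U^r)$ agrees near $q$ with that germ.

(b) After removing a closed set of lower dimension, $f$ is Nash and $\nabla^2f$ has locally constant rank. Take a Nash stratification of each $\tau(U^r)$, and remove from $U^r$ the preimage of the strata of dimension less than $r$. This preimage is closed in $U^r$. Its dimension is less than $k$, since the fibers of $\tau$ have dimension $k-r$. □

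Now let $f$ be developable on $U$, let $x\in U^r$, and put $q=\tau(x)$. The function $q'\mapsto f(x)-q'(x)$ on $M^r$ has its minimum at $q$. We denote its Hessian there by $H_q(x)$. This is a quadratic form on the tangent space of $M^r$ at $q$. Composing the function with $\tau$ gives
$$H_q(x)[d\tau_x\xi]=\xi^T\nabla^2f(x)\xi,$$
so $H_q(x)$ is positive definite. Computing in a fixed chart at $q$ shows that $x\mapsto H_q(x)$ is the restriction to $\tau^{-1}(q)$ of an affine map. We call $H_q$ the *curvature pencil* of $f$ at $q$.

## 2. Separable Pencils and Nondegenerate Triangular Programs

This section defines the condition in the main theorem and constructs the programs used in its proof. A *pencil* is an affine map from $\mathbb R^k$ to the quadratic forms on a finite-dimensional space. Throughout, $s\ge1$.

**Definition 2.1.** A pencil $H$ is *$s$-separable* on a compact set $\Delta\subset\mathbb R^k$ if it is positive definite on $\Delta$ and is a finite sum
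$$H(x)=\sum_jT_j^T\Lambda_j(x)T_j,\qquad x\in\Delta.\tag{2.1}$$
Here the $T_j$ are constant matrices, and the $\Lambda_j$ are pencils of order at most $s$ that are positive definite on $\Delta$.

This is a real analogue of having Schmidt number at most $s$ in the sense of Terhal and Horodecki [17]. The property is preserved by linear changes of variables, by direct sums, and by adding a constant positive semidefinite form. A pencil that is positive definite on $\Delta$ is $s$-separable if its order is at most $s$, or if $\Delta$ is a single point.

Let $\mathcal V\subset\mathbb R^\nu$ consist of the vectors $e_i$ and $e_i\pm e_j$ with $i<j$. The matrices $aa^T$, $a\in\mathcal V$, span $\mathcal S^\nu$ and sum to $(2\nu-1)I$. So there are linear functionals $c_a$ such that
$$\varepsilon I+E=\sum_{a\in\mathcal V}\Big(\frac{\varepsilon}{2\nu-1}+c_a(E)\Big)aa^T,\qquad E\in\mathcal S^\nu.\tag{2.2}$$
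For fixed $\varepsilon>0$, the coefficients are positive when $E$ is small.

**Lemma 2.2.** *(a) If $H$ is $s$-separable on $\Delta$, then every pencil close enough to $H$ is $s$-separable on every compact subset of a small enough neighborhood of $\Delta$.*

*(b) Let $\theta$ range over a compact metric space. Let the pencils $H_\theta$ and the matrices $G_\theta\succeq0$ on $\mathbb R^\nu$ be continuous in $\theta$, and let the compact sets $\Delta_\theta$ be upper semicontinuous. Suppose that the restriction of $H_\theta$ to $\ker G_\theta$ is $s$-separable on $\Delta_\theta$ for each $\theta$. Then there are $\kappa,\varepsilon>0$ such that $H_\theta+\kappa G_\theta-2\varepsilon I$ is $s$-separable on $\Delta_\theta$ for all $\theta$.*

*Proof.* (a) In (2.1), replace $\Lambda_j$ by $\Lambda_j-\delta I$ with $\delta>0$ small, and subtract the new sum from the perturbed pencil. Near $\Delta$ the difference is close to the constant matrix $\delta\sum_jT_j^TT_j\succ0$. After a change of variables, (2.2) shows that the difference is 1-separable.

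(b) Fix $\theta$, and substitute $\xi=\xi_0+\kappa^{-1/2}\xi_1$ with $\xi_0\in\ker G_\theta$ and $\xi_1\perp\ker G_\theta$. As $\kappa\to\infty$, the pencil $H_\theta+\kappa G_\theta$ tends in these variables to $H_\theta[\xi_0]+G_\theta[\xi_1]$, which is $s$-separable. By (a), some $\kappa$ and $\varepsilon$ work for all parameters near $\theta$. They continue to work if $\kappa$ is increased and $\varepsilon$ is decreased, so compactness finishes the proof. □

We next describe programs whose regularity is easy to check. A *triangular system* has variables $y=(y_0,W_1,\dots,W_J)$, with $y_0\in\mathbb R^\nu$ and $W_j\in\mathcal S^{s_j}$, and constraints
$$Z_j(y)=\begin{bmatrix}t_j&u_j^T\\u_j&W_j\end{bmatrix}\succeq0.$$
Here $t_j$ and $u_j$ are affine functions of $y_0,W_1,\dots,W_{j-1}$. For $j\le\nu$ we require $t_j=1$ and $u_j=(y_0)_j$. Setting $y_0=p$ and then successively $W_j=u_ju_j^T/t_j$ defines a point $w(p)$. We consider only the open set of those $p$ for which every $t_j$ is positive. The system is *over $P$* if this set contains $P$.

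For such a $p$, let $\sigma_j=\sigma_j(p)$ be the value of $u_j/t_j$ at $w(p)$. Put $N_j=[-\sigma_j\ \ I]$ and
$$R_j^p(y)=N_jZ_j(y)N_j^T=W_j-\sigma_ju_j^T-u_j\sigma_j^T+t_j\sigma_j\sigma_j^T.$$
By triangularity, $y_0-p$ and the $R_j^p$ form affine coordinates centered at $w(p)$. Also, $R_j^p(w(p'))=t_j\,dd^T$ with $d=\sigma_j(p')-\sigma_j(p)$, and this vanishes to second order at $p'=p$. Hence every affine function $\ell(y)$ has a unique expansion
$$\ell(y)=\ell(w(p))+\nabla(\ell\circ w)(p)^T(y_0-p)+\sum_j\Theta_j\bullet R_j^p(y).\tag{2.3}$$
We call the symmetric matrices $\Theta_j$ the *multipliers* of $\ell$ at $p$. They are linear in $\ell$ and continuous in $p$. If blocks are appended to the system, a function of the old variables keeps its multipliers and has multiplier zero on the new blocks.

**Lemma 2.3.** *Write $(Z_j(y))_j=C-\mathcal A^*y$ and $\ell(y)=\ell(0)-b^Ty$. Suppose that $\nabla(\ell\circ w)(p)=0$ and that all multipliers of $\ell$ at $p$ are positive definite. Then $\mathcal A$ is surjective, $b$ is regular, and $v(b)=\ell(0)-\ell(w(p))$.*

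*Proof.* Every variable is an entry of some $Z_j$, so $\mathcal A^*$ is injective. Put $X_j=N_j^T\Theta_jN_j$ and $Z=Z(w(p))$. By (2.3), $X\bullet Z(y)=\ell(y)-\ell(w(p))$ for all $y$. Comparing linear parts gives $\mathcal AX=b$. We have $X_jZ_j=0$, $\operatorname{rank}X_j=s_j$ and $\operatorname{rank}Z_j=1$. So $(X,w(p),Z)$ is optimal and strictly complementary, and $v(b)=b^Tw(p)$.

An element $U\in\mathcal T_Z^\perp$ has blocks $N_j^T\Xi_jN_j$. If $\mathcal AU=0$, then $\sum_j\Xi_j\bullet R_j^p(y)$ is constant, so every $\Xi_j$ is zero. This is dual nondegeneracy.

Suppose that $\mathcal A^*\eta\in\mathcal T_X^\perp$. Then the $j$th block of $\mathcal A^*\eta$ is a multiple of $Z_j$, so the linear part of $R_j^p$ vanishes at $\eta$. For $j\le\nu$ the multiple is zero because $t_j$ is constant, and this gives $\eta_0=0$. Hence $\eta=0$, which is primal nondegeneracy. Now apply Theorem 1.1. □

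**Lemma 2.4.** *Let $P\subset\mathbb R^\nu$ be compact and let $d\ge2$. There are a triangular system over $P$ with blocks of order 2, and a linear map $L$ from the polynomials of degree at most $d$ to the affine functions of $y$, such that*
$$L(\pi)\circ w=\pi,\qquad L(1)=1,\qquad L(p_i)=(y_0)_i,$$
*and all multipliers of $L(\|\cdot\|^2)$ are positive at every point of $P$.*

*Proof.* For $d=2$, take a block with $t=1$ and $u=a^Ty_0$ for each $a\in\mathcal V$. Let $L(\|\cdot\|^2)$ be the sum of the variables $W$ divided by $2\nu-1$. The values $(a^Tp)^2$ of these variables span the quadratic forms, so $L$ extends as required.

To pass from $d$ to $d+1$, choose $c>0$ with $|\mu|<c$ on $P$ for all monomials $\mu$ of degree $d-1$. For each such $\mu$, each $a\in\mathcal V$ and each sign, append a block with
$$t=L(c\pm\mu),\qquad u=L\big((c\pm\mu)\,a^Tp\big).$$
Its variable has the value $(c\pm\mu)(a^Tp)^2$ at $w(p)$. The differences of these values span the forms of degree $d+1$. The sum $\ell_1$ of all the new variables has the value $c'\|p\|^2$ for some $c'>0$. Redefine $L(\|\cdot\|^2)$ as
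$$\big(L(\|\cdot\|^2)+\delta\ell_1\big)/(1+\delta c').$$
Its multipliers on the new blocks are $\delta/(1+\delta c')$. Those on the old blocks change by $O(\delta)$, uniformly on $P$, and so stay positive for small $\delta>0$. Complete the definition of $L$ on a basis containing $1$, the $p_i$ and $\|\cdot\|^2$. □

For the next two lemmas, let $D\subset\mathbb R^k$ be compact and let $\hat p:D\to\mathbb R^\nu$ be continuous. Put $P=\hat p(D)$ and $\Delta_p=\hat p^{-1}(p)$, and let $\Gamma$ be the graph of $\hat p$. The sets $\Delta_p$ are upper semicontinuous in $p$. Let $g(x,p)$ be a polynomial, affine in $x$, with the following properties.

- *(G1)* For $(x,p)\in\Gamma$, we have $\nabla_pg(x,p)=0$, and $g(x,p')>g(x,p)$ for all $p'\in P\setminus\{p\}$.
- *(G2)* For $p\in P$, the pencil $\nabla_p^2g(\cdot,p)$ is $s$-separable on $\Delta_p$.

Certifying a Taylor remainder, as we do next, is the method of [10]; see also [16]. The additional requirement here is that the coefficients remain affine in $x$.

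**Lemma 2.5.** *There are $\varepsilon>0$, constant matrices $T_j$, polynomials $\beta_j$ positive on $P$, and symmetric matrix polynomials $\Lambda_j(x,p)$ with the following properties. Each $\Lambda_j$ has order at most $s$, is affine in $x$, and is positive definite on $\Gamma$. For $(x,p)\in\Gamma$, $p'\in\mathbb R^\nu$ and $h=p'-p$,*
$$g(x,p')-g(x,p)=\varepsilon\|h\|^2+\sum_j\beta_j(p')\,(T_jh)^T\Lambda_j(x,p)(T_jh).\tag{2.4}$$

*Proof.* Put
$$H_0=\int_0^1(1-t)\nabla_p^2g(x,p+th)\,dt,\qquad G=\|h\|^2I-hh^T.$$
For every $\kappa$, the left side of (2.4) equals $h^THh$, where $H=H_0+\kappa G$. Let $p,p'\in P$. The restriction of $H_0$ to $\ker G$ is $s$-separable on $\Delta_p$. For $h=0$ this is (G2). For $h\ne0$ the kernel is the line $\mathbb Rh$, and it follows from (G1). By Lemma 2.2(b), we may fix $\kappa$ and $\varepsilon$ so that $H-2\varepsilon I$ is $s$-separable on $\Delta_p$ for all $p,p'\in P$.

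Choose $\eta>0$ so that the coefficients in (2.2) are positive when $\|E\|\le\eta$. Take a decomposition (2.1) of $H-2\varepsilon I$ at one pair $(p,p')$. At nearby pairs, and on the corresponding sets $\Delta_p$, its pencils stay positive definite and its error is at most $\eta/2$. A partition of unity on $P\times P$ therefore gives
$$\Big\|H-2\varepsilon I-\sum_j\varphi_j(p,p')\,T_j^T\Lambda_j(x)T_j\Big\|\le\eta/2\quad\text{on }\Gamma\times P,$$
where the $\varphi_j$ are continuous and $\varphi_j\Lambda_j\succeq0$ on $\Gamma\times P$.

Replace $\varphi_j\Lambda_j$ by $\tilde\varphi_j\Lambda_j+\delta I$. Here $\delta>0$ is small, and the polynomial $\tilde\varphi_j$ is close enough to $\varphi_j$ that the new matrix is positive definite on $\Gamma\times P$ and the error is at most $\eta$. The error $E$ is now a polynomial, affine in $x$. Applying (2.2) to it gives a polynomial identity, with additional indices $j$,
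$$H=\varepsilon I+\sum_jT_j^T\tilde\Lambda_j(x,p,p')T_j.$$
Each $\tilde\Lambda_j$ has order at most $s$, is affine in $x$, and is positive definite on $\Gamma\times P$.

It remains to separate the variable $p'$ in each $\tilde\Lambda=\tilde\Lambda_j$. Let $Q$ be a cube with $P$ in its interior. The function $p'\mapsto\min_\Gamma\lambda_{\min}(\tilde\Lambda(\cdot,\cdot,p'))$ is continuous on $Q$ and positive on $P$. So there is a polynomial $\beta_0$, positive on $P$, such that $\tilde\Lambda-\beta_0(p')I\succ0$ on $\Gamma\times Q$.

Expand this matrix, as a polynomial in $p'$, in the tensor Bernstein basis of degree $N$ on $Q$. Its coefficients are polynomials in $(x,p)$, affine in $x$. They differ from its values at the corresponding grid points by $O(1/N)$, uniformly on $\Gamma$. To see this, note that the coefficients of $t^l$ on $[0,1]$ are $\binom il/\binom Nl=(i/N)^l+O(1/N)$. For large $N$ the coefficients are therefore positive definite on $\Gamma$. The basis polynomials are positive on $P$, and (2.4) follows. □

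Used directly, (2.4) would give a moment relaxation with redundant constraints, which is in general degenerate. We give each constraint its own slack variable and prescribe its multiplier through the objective. The idea of building a multiplier function into the objective comes from Fletcher's exact penalty function [7].

**Lemma 2.6.** *There are a triangular system over $P$ with blocks of order at most $s+1$, and a function $\ell_x(y)$ affine in each of $x$ and $y$, such that $\ell_x\circ w=g(x,\cdot)$. For $x\in D$, all multipliers of $\ell_x$ at $\hat p(x)$ are positive definite.*

*Proof.* Start with the system of Lemma 2.4, with $d$ large enough for every use of $L$ below. We call its blocks the base blocks. The map $L$ will act on the variable $p'$.

For each term of (2.4), append a block with $t_j=L(\beta_j)$ and $u_j=L(\beta_jT_jp')$. Then $\sigma_j=T_jp$. The matrix
$$S_j=W_j-L\big(\beta_j\,(T_jp')(T_jp')^T\big)$$
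is affine in $y$ and satisfies $S_j\circ w=0$. Also $R_j^p=S_j+L(\beta_j(T_jh)(T_jh)^T)$. Applying $L$ to (2.4), we obtain for $(x,p)\in\Gamma$
$$L(g(x,\cdot))+\sum_j\Lambda_j(x,p)\bullet S_j=g(x,p)+\varepsilon L(\|h\|^2)+\sum_j\Lambda_j(x,p)\bullet R_j^p.\tag{2.5}$$

The left side has the multipliers we want, but it depends on $p$. To remove this dependence, expand
$$\sum_j\Lambda_j(x,p)\bullet S_j=\sum_i\alpha_i(x)\,\mu_i(p)\,\zeta_i,$$
where $\alpha_i$ is affine, $\mu_i$ is a monomial, and $\zeta_i$ is an entry of some $S_j$. Let $\delta>0$. For each $i$ and each sign, append a block with $t=1$, $u=\zeta_i\pm\delta L(\mu_i)$ and variable $W_i^\pm$. For this block $\sigma=\pm\delta\mu_i(p)$. Writing $R_i^\pm$ for its coordinate function at $p$, we find
$$W_i^\pm-\delta^2L(\mu_i^2)=R_i^\pm\pm2\delta\mu_i(p)\zeta_i-\delta^2L\big((\mu_i-\mu_i(p))^2\big).\tag{2.6}$$

Choose $c$ with $|\alpha_i|<c$ on $D$ for all $i$, and define
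$$\ell_x=L(g(x,\cdot))+\sum_{i,\pm}\frac{c\pm\alpha_i(x)}{4\delta}\big(W_i^\pm-\delta^2L(\mu_i^2)\big).$$
The sum vanishes on the image of $w$, so $\ell_x\circ w=g(x,\cdot)$. For $(x,p)\in\Gamma$, equations (2.5) and (2.6) give
$$\begin{aligned}\ell_x={}&g(x,p)+\varepsilon L(\|h\|^2)-\frac{c\delta}2\sum_iL\big((\mu_i-\mu_i(p))^2\big)\\&+\sum_j\Lambda_j(x,p)\bullet R_j^p+\sum_{i,\pm}\frac{c\pm\alpha_i(x)}{4\delta}R_i^\pm.\end{aligned}$$
The first line involves only base variables. Its multipliers are $\varepsilon$ times those of $L(\|\cdot\|^2)$, plus a term that is $O(\delta)$ uniformly on $P$. They are positive for small $\delta$. The second line displays the remaining multipliers, and these are positive definite. □

**Lemma 2.7.** *Let $f$ be developable on $U$, and let $D\subset U$ be compact. Suppose that $H_q$ is $s$-separable on $D\cap\tau^{-1}(q)$ for every $q\in\tau(D)$. Then there are a continuous map $\hat p:U\to\mathbb R^\nu$ and a polynomial $g(x,p)$, affine in $x$, such that*
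$$g(x,\hat p(x))=-f(x),\qquad\nabla_pg(x,\hat p(x))=0\qquad(x\in U),$$
*and such that $g$ and $\hat p|_D$ satisfy (G1) and (G2).*

*Proof.* First suppose that $\tau(U)$ is a single connected manifold $M=M^r$. We use the Artin–Mazur theorem [5, Theorem 8.4.4], applied to the inclusion of $M$. It provides a nonsingular irreducible algebraic set $V\subset\mathbb R^n$ of dimension $r$, a Nash diffeomorphism $\iota$ from $M$ onto an open subset of $V$, and a polynomial map $\phi:\mathbb R^n\to\mathbb R^{k+1}$ with $\phi\circ\iota=\mathrm{id}$.

Let $F$ be a vector of generators of the ideal of $V$, with Jacobian $J$, and put $S=J^TJ$. On $V$, the matrix $S$ has rank $c=n-r$ and its kernel is the tangent space of $V$. Let $\omega_i$ be the $i$th elementary symmetric function of the eigenvalues of $S$, which is a polynomial on $\mathbb R^n$. Define $\psi$ by
$$\sum_{i=0}^c(-\lambda)^i\omega_{c-i}=\omega_c-\lambda\psi(\lambda).$$
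On $V$ we have $\omega_c>0$, and the left side vanishes at the nonzero eigenvalues of $S$. So $I-\psi(S)S/\omega_c$ is the orthogonal projection onto the tangent space. For $p=(z,t)\in\mathbb R^{n+1}$, put
$$\rho(p)=z-t\,\psi(S)J^TF(z),\qquad g(x,p)=-\phi(\rho(p))(x)+\kappa\big(\|F(z)\|^2+(t\omega_c(z)-1)^2\big).$$
Let $\tilde V=\{(z,1/\omega_c(z)):z\in V\}$, and let $\hat p(x)$ be the point of $\tilde V$ over $\iota(\tau(x))$. Then $\hat p$ and $\tau$ have the same level sets, and
$$g(x,\hat p(x'))=-\tau(x')(x).\tag{2.7}$$

At points of $\tilde V$, the derivative of $\rho$ takes its values in the tangent space of $V$. The function $\phi(\cdot)(x)$ on $V$ is critical at $\iota(\tau(x))$. Hence $\nabla_pg(x,\hat p(x))=0$. Together with (1.3) and (2.7), this proves (G1).

At $\hat p(x)$, the Hessian of the first term of $g$ restricts on the tangent space of $\tilde V$ to $H_{\tau(x)}(x)$. The Hessian of the term multiplied by $\kappa$ is positive semidefinite, depends only on $p$, and has that tangent space as its kernel. Lemma 2.2(b) gives (G2) for large $\kappa$.

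In general, construct $g_i$ and $\hat p_i$ in this way for each of the finitely many components of the disjoint manifolds $M^r$. By adding squares of new variables, we may assume that all $g_i$ have the same variables. Choose polynomials $\chi_i(\theta)$ that agree to second order with the constant $\delta_{ij}$ at $\theta=j$. Put
$$g(x,p,\theta)=\sum_i\chi_i(\theta)g_i(x,p)+\prod_i(\theta-i)^2,$$
and put $\hat p=(\hat p_i,i)$ over the $i$th component. Then (2.7) holds for all $x,x'\in U$, and the gradient still vanishes. Each Hessian changes by a direct sum with a positive constant, so (G1) and (G2) hold. □

## 3. Main Result

**Theorem 3.1.** *Let the convex function $f$ be developable on $U$, let $D\subset U$ be nonempty and compact, and let $s\ge1$. The following are equivalent.*

*(a) $f$ has a regular representation along $D$ of order at most $s+1$.*

*(b) $f$ has such a representation with no quadratic blocks.*

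*(c) For every $q\in\tau(D)$, the curvature pencil $H_q$ is $s$-separable on $D\cap\tau^{-1}(q)$.*

*Proof.* Clearly (b) implies (a).

Assume (c), and apply Lemmas 2.7 and 2.6. By continuity, for all $x$ near $D$ the map $w$ is defined at $\hat p(x)$, and the multipliers of $\ell_x$ there are positive definite. The gradient of $\ell_x\circ w=g(x,\cdot)$ vanishes at $\hat p(x)$. Write $\ell_x(y)=\ell_x(0)-b(x)^Ty$, so that $b$ is affine. By Lemma 2.3, $b(x)$ is regular and
$$v(b(x))=\ell_x(0)+f(x).$$
To cancel the affine term, append two primal blocks $\xi_1,\xi_2\ge0$ of order 1. Give them the cost $\xi_1-\xi_2$ and the constraints $\xi_1=c-\ell_x(0)$ and $\xi_2=c$, with $c$ large. They are positive near $D$ and their dual slacks vanish, so the Jacobian remains nonsingular. This proves (b).

Assume (a). For $x$ near $D$, write $X(x),y(x),Z(x)$ for the solution at $b(x)$. The affine function $b(\cdot)^Ty(x)$ is at most $f$ near $x$, with equality at $x$. So it is $\tau(x)$.

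Fix $q\in\tau(D)$, put $\Delta=D\cap\tau^{-1}(q)$, and choose $x^0\in\Delta$. For $x'\in\Delta$ we have $b(x')^Ty(x^0)=q(x')=f(x')$. Thus $y(x^0)$ is dual optimal for $b(x')$, and uniqueness gives $y(x')=y(x^0)$. By Lemma 1.4, $X(x')$ is an affine function of $x'\in\Delta$, and it is strictly complementary to $Z(x^0)$. For $x$ near $x^0$ we have the usual factorization of the slack (compare [8]):
$$f(x')-\tau(x)(x')=C\bullet X(x')-b(x')^Ty(x)=X(x')\bullet Z(x).\tag{3.1}$$
We examine the right side block by block. The ranks are locally constant, so a block in which $Z(x^0)$ is zero or interior contributes nothing.

For any other semidefinite block, choose an orthonormal basis adapted to the kernel and range of $Z(x^0)$. In this basis
$$X(x')=\begin{bmatrix}\Lambda(x')&0\\0&0\end{bmatrix},\qquad Z(x)=\begin{bmatrix}Z_{12}Z_{22}^{-1}Z_{12}^T&Z_{12}\\Z_{12}^T&Z_{22}\end{bmatrix}.$$
The pencil $\Lambda$ has order at most $s$ and is positive definite on $\Delta$. The block contributes $\sum z(x)^T\Lambda(x')z(x)$, summed over the columns $z$ of $Z_{12}Z_{22}^{-1/2}$. These columns vanish at $x^0$.

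For any other quadratic block, write $Z(x)=z_0(x)(1,n(x))$ with $\|n(x)\|=1$. Then $X(x')=\lambda(x')(1,-n(x^0))$, where $\lambda$ is affine and positive on $\Delta$. The block contributes
$$\tfrac12\lambda(x')\,z_0(x)\,\|n(x)-n(x^0)\|^2,$$
which is a sum of terms of the same kind with pencils of order 1.

So (3.1) equals $\sum_jz_j(x)^T\Lambda_j(x')z_j(x)$, with smooth $z_j$ vanishing at $x^0$. Taking the Hessian in $x$ at $x^0$ gives
$$H_q(x')[d\tau\,\xi]=2\sum_j(dz_j\,\xi)^T\Lambda_j(x')(dz_j\,\xi).$$
Composing with a right inverse of $d\tau_{x^0}$ yields (2.1). This proves (c). □

By Lemmas 1.4 and 1.6(a), the theorem applies to the value function of any SDQP along any compact set of regular right-hand sides. It decides when that program can be rewritten there with smaller blocks, or with quadratic cones, without making the Jacobian singular.

**Corollary 3.2.** *Let the convex function $f$ be developable on $U\subset\mathbb R^k$, and let $D\subset U$ be nonempty and compact. Along $D$, the function $f$ has*

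*(a) a regular representation of order at most $\max(2,k)$;*

*(b) a regular representation of order at most 2 if $\nabla f$ is injective on $D$, in particular if $D$ is a point;*

*(c) a representation of order at most 2, which need not be regular.*

*For every convex semialgebraic function, $U$ can be taken to be the interior of the domain minus a semialgebraic set of dimension less than $k$.*

*Proof.* If $D\cap\tau^{-1}(q)$ is a point, then $H_q$ is 1-separable on it. This proves (b). It also covers all $q\in M^k$, and the other pencils have order at most $k-1$. This proves (a).

For (c), use (b) to cover $D$ by the interiors of finitely many compact boxes $Q_i$, on each of which $f$ has a representation of order at most 2. Take $T$ larger than all values of $f$ on these boxes. The compact sets $\{(x,t):x\in Q_i,\ f(x)\le t\le T\}$ are second-order cone representable. So is their convex hull, by the standard homogenization [4]. The hull lies in the epigraph of $f$ and contains its graph over $\bigcup_i Q_i$. Minimizing $t$ over the hull with $x$ fixed gives the representation, after conversion to the form (1.1).

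The last assertion is Lemma 1.6(b). □

Thus a convex semialgebraic function with bounded domain is, outside a set of arbitrarily small measure, the value of a single regular semidefinite program. We can also describe all regularly representable functions without reference to cones.

**Corollary 3.3.** *A function has a regular representation along a nonempty compact set $D$ if and only if it agrees near $D$ with $F\circ b$, where $b$ is affine and $F$ is convex and developable on a neighborhood of $b(D)$.*

*Proof.* Given a regular representation, take $F=v$ and use Lemmas 1.4 and 1.6(a). Conversely, apply Corollary 3.2(a) to $F$ along $b(D)$ and compose with $b$. □

Helton and Nie [10] conjectured that every convex semialgebraic set has a semidefinite representation. This is false [15], but the next result confines the local failures to codimension two.

**Corollary 3.4.** *Let $B\subset\mathbb R^n$ be a closed convex semialgebraic set with nonempty interior. There is a closed semialgebraic set $\Sigma\subset\partial B$ with $\dim\Sigma\le n-2$ such that every point of $B\setminus\Sigma$ has a box neighborhood $Q$ for which $B\cap Q$ is second-order cone representable.*

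*Proof.* Only boundary points need an argument. Assume $0\in\operatorname{int}B$, let $f$ be the gauge of $B$, and take $U$ from Lemma 1.6(b). Let $\Sigma$ consist of those $x\in\partial B$ whose open ray misses $U$. This set is closed and semialgebraic. The union of these rays has dimension less than $n$, so $\dim\Sigma\le n-2$.

Near any other boundary point, Corollary 3.2(b) and the homogeneity of $f$ give a representation of order at most 2. For a small box $Q$,
$$B\cap Q=\{x\in Q:\ \mathcal AX=b(x)\text{ and }C\bullet X\le1\text{ for some }X\in\mathcal K\}.\qquad\square$$

Finally we evaluate the criterion of Theorem 3.1 for the largest eigenvalue. The computation is a real counterpart of the one for isotropic states in [17]. Let $n\ge2$, and write $\lambda_1\ge\dots\ge\lambda_{n+1}$ for the eigenvalues on $\mathcal S^{n+1}$. For $0<\gamma\le1$, put
$$D_\gamma=\{B\in\mathcal S^{n+1}:\ \lambda_1(B)=0,\ \operatorname{trace}B=-n,\ \lambda_2(B)\le-\gamma\}.$$
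Up to shift and scale, these are the matrices whose first gap $\lambda_1-\lambda_2$ is positive and at least $\gamma$ times the mean of the gaps $\lambda_1-\lambda_i$, $i\ge2$.

**Theorem 3.5.** *For $1\le s\le n$, the function $\lambda_1$ has a regular representation of order at most $s+1$ along $D_\gamma$ if and only if*
$$\gamma>\gamma_s:=\frac{n(n-s)}{(n-1)(n+2)}.$$
*If regularity is not required, order 2 suffices for every $\gamma\in(0,1]$.*

*Proof.* Where the largest eigenvalue is simple, $\lambda_1$ is Nash, and $\tau(B)$ is the function $B'\mapsto u^TB'u$ for a unit top eigenvector $u$. The map $\tau$ is equivariant under the orthogonal group. So it is a submersion onto the orbit $\{uu^T:\|u\|=1\}$, and $\lambda_1$ is developable there. The last assertion now follows from Corollary 3.2(c).

Fix $u$. For $B\in D_\gamma$ with top eigenvector $u$, let $Y\in\mathcal S^n$ be the restriction of $-B$ to $u^\perp$. For $\xi\perp u$ and $u'=(u+\xi)/\|u+\xi\|$,
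$$\lambda_1(B)-u'^TBu'=\frac{\xi^TY\xi}{1+\|\xi\|^2}.$$
So the curvature pencil is $2Y$. By Theorem 3.1, we must decide when $Y$ is $s$-separable on
$$\Delta_\gamma=\{Y:\ Y\succeq\gamma I,\ \operatorname{trace}Y=n\}.$$
Define a linear map on $\mathcal S^n$ by $\Phi_\gamma(W)=(1-\gamma)W+\gamma(\operatorname{trace}W)I/n$. Then $\Delta_\gamma$ consists of the matrices $n\Phi_\gamma(W)$ with $W\succeq0$ and $\operatorname{trace}W=1$. Writing $\operatorname{Tr}$ for the trace of an operator on $\mathcal S^n$, we have
$$\operatorname{Tr}\Phi_\gamma=1+(1-\gamma)\frac{(n-1)(n+2)}2,\qquad\operatorname{Tr}\Phi_{\gamma_s}=\frac{n(s+1)}2.\tag{3.2}$$

Suppose that $\gamma>\gamma_s$. Average the map $W\mapsto(n/s)\Pi W\Pi$ over all orthogonal projections $\Pi$ of rank $s$. The average is self-adjoint, commutes with orthogonal conjugation, and fixes $I$. It is therefore scalar on the traceless matrices. Its trace is $n(s+1)/2$, so it equals $\Phi_{\gamma_s}$. By Carathéodory's theorem, the average is a finite convex combination of such maps. Writing each projection as $T_j^TT_j$, where $T_j$ has $s$ orthonormal rows, we obtain for $\operatorname{trace}Y=n$
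$$Y=\sum_jc_j\,T_j^T\big(T_j(Y-\gamma_sI)T_j^T\big)T_j,\qquad c_j>0.$$
The middle factors are positive definite on $\Delta_\gamma$, so $Y$ is $s$-separable there.

Conversely, suppose that $Y$ is $s$-separable on $\Delta_\gamma$. By Lemma 2.2(a), it is $s$-separable on $\Delta_{\gamma'}$ for some $0<\gamma'<\gamma$. Substitute $Y=n\Phi_{\gamma'}(W)$ in (2.1) and homogenize in $W$. This gives $\Phi_{\gamma'}=\sum_j\Psi_j$. Each $\Psi_j$ is linear, preserves positive semidefiniteness, and takes its values in the matrices supported on an $s$-dimensional subspace.

Let $\Pi_j$ be the projection onto that subspace, and let $a$ be uniformly distributed on its unit sphere. For $A,A'$ supported on the subspace,
$$\mathbb E\,(a^TAa)(a^TA'a)=\frac{2A\bullet A'+\operatorname{trace}A\ \operatorname{trace}A'}{s(s+2)}.$$
Consequently
$$\frac{2\operatorname{Tr}\Psi_j+\operatorname{trace}\Psi_j(\Pi_j)}{s(s+2)}=\mathbb E\,a^T\Psi_j(aa^T)a\ \le\ \mathbb E\operatorname{trace}\Psi_j(aa^T)=\frac{\operatorname{trace}\Psi_j(\Pi_j)}s.$$
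Since $\Pi_j\preceq I$, it follows that $2\operatorname{Tr}\Psi_j\le(s+1)\operatorname{trace}\Psi_j(I)$. Summing over $j$ gives $\operatorname{Tr}\Phi_{\gamma'}\le n(s+1)/2$. By (3.2), $\gamma>\gamma'\ge\gamma_s$. □

In particular, quadratic cones give a regular representation along $D_\gamma$ exactly when $\gamma>n/(n+2)$. When $\gamma\le n/((n-1)(n+2))$, every regular representation contains a semidefinite block of order at least $n+1$, however many other blocks it has.

**Remark 3.6.** We obtain no bound on the number of blocks, and the representations constructed here need not agree with $f$ away from $D$. The set $\Sigma$ in Corollary 3.4 cannot always be empty. Otherwise every convex semialgebraic body would be the convex hull of finitely many representable compact sets, contrary to [15]. We do not know whether the bound $n-2$ is optimal.
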